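# Optimal membership functions for fuzzy Q-iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy Q-iteration approximates the solution of a deterministic optimal control problem using $N$ membership functions that are fixed in advance. We ask which membership functions are best in the worst case, and answer this question for nonexpansive dynamics and Lipschitz rewards in dimension $D\ge2$. Let $H=1/(1-\gamma)$ be the effective horizon, and let $N$ be large. The smallest achievable error of the Q-function has order $H^{3/2}N^{-1/D}$, and triangular membership functions attain it. The smallest achievable loss of the greedy policy has order $H^{2}N^{-1/D}$, whereas triangular membership functions lose $H^{5/2}N^{-1/D}$. The cause is the standard requirement that each membership function equal one at its own core: for $D\ge3$, every local partition with this property loses at least as much, whatever its cores and shapes. The optimal loss is attained by blurring the triangular partition with a heavy-tailed kernel. Finally, a non-greedy policy computed from the triangular solution loses only $\mathrm O(H^{3/2}N^{-1/D})$.

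*Key words:* approximate dynamic programming, fuzzy approximation, greedy policy, lower bounds, coupling.

## 1 Introduction

Dynamic programming (DP) over a continuous state space requires an approximate representation of the value function. The fuzzy Q-iteration algorithm of Buşoniu, Ernst, De Schutter, and Babuška [2] stores Q-values at $N$ states, called cores, and averages them using membership functions (MFs). Its convergence analysis imposes one condition on the MFs: at the core of any MF, all the others vanish. The examples in [2] use triangular MFs because they are simple, and the design of a small partition with a prescribed accuracy is left for future work.

This paper determines how well a partition can perform when it is chosen before the problem. There are two natural criteria: the error of the approximate Q-function, and the loss of the policy that is greedy in it. The usual analysis bounds the second by a multiple of the first, which suggests that the same MFs should be good for both. We show that a partition can be optimal for the first and far from optimal for the second.

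We consider dynamics that do not increase Euclidean distances. Examples are integrators, and lossless or dissipative linear systems in energy coordinates, with or without saturation. For this class the rate $N^{-1/D}$ is easy to obtain, and partitions differ in their dependence on the horizon $H=1/(1-\gamma)$. Table 1 summarizes the results.

*Table 1. Worst-case performance in units of $N^{-1/D}$, for large $N$. The last three rows give matching upper and lower bounds.*

| Partition | Error of the Q-function | Loss of the greedy policy |
|---|---|---|
| Triangular, upper bound from [2] | $H^2$ | $H^3$ |
| Triangular, $D\ge2$ | $H^{3/2}$ | $H^{5/2}$ |
| Best local interpolating partition, $D\ge3$ | $H^{3/2}$ | $H^{5/2}$ |
| Best of all partitions, $D\ge2$ | $H^{3/2}$ | $H^{2}$ |

The difference between the last two rows has a simple explanation. Fuzzy approximation acts like noise added to the state. Under the condition of [2], a trajectory that moves from core to core receives no noise, while a neighboring trajectory performs a random walk around it. If this walk is transient, the two trajectories receive very different approximate values. A greedy controller may then pay, at every step, for a gain that it never obtains. Blurring the MFs exposes all trajectories to noise and removes these steep variations.

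Section 2 reviews related results, and Section 3 describes the algorithm and the two criteria. Section 4 introduces blurred partitions and the non-greedy policy. The analysis is given in Section 5 and applied to planar triangular partitions in Section 6. Section 7 closes with open questions.

## 2 Related work

Fuzzy approximators are averagers, for which convergence and error bounds go back to [9, 19]. For our class of problems, [2, Theorem 3] gives the first row of Table 1. Bounds of the same order are known for state quantization [10]. The extra factor $H$ between value error and policy loss is classical [16]. It is known to be tight for suitably constructed finite problems, and can be reduced by changing the projection weights [20] or by using nonstationary policies [15]. In these tightness examples, the approximator or its errors are chosen together with the problem. Our lower bounds instead apply to any given partition.

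Complexity lower bounds for DP with Lipschitz transition densities appear in [3]. For nonexpansive transitions in the maximum norm, [1] determines the number of simulator calls needed to estimate one value, up to constants in the exponent. Nonlinear approximators based on Lipschitz extension, as in [21], have a controlled Lipschitz constant by construction, and so lead to losses of order $H^2$ times the resolution. These results do not address the choice of MFs. The recent paper [14] exhibits a different defect of grid-based DP: the interpolated policy can fail to stabilize an equilibrium at every fine resolution.

Several of our tools are borrowed. The square-root accumulation of interpolation errors in Theorem 1 is the familiar effect of numerical diffusion [5, 6]. Its sharpness is known for monotone difference schemes on uniform grids [18], while Theorem 2 covers arbitrary cores and arbitrary measurable weights. Section 5.3 uses reflection coupling [12], with distance functions of the kinds employed in [7, 13]. The Fourier argument in Lemma 4 follows the study of distance sets [8]. The non-greedy policy is a discrete form of proximal aiming [4]. To our knowledge, Theorems 2–5 are new.

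## 3 Markov decision processes and fuzzy Q-iteration

Let $X=[0,1]^D$ with $D\ge2$, and let $\gamma\in[1/2,1)$. Then $H=1/(1-\gamma)\ge2$ and $\gamma^H\ge1/4$. We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for a closed ball, $z^1$ for the first coordinate of $z$, and $e$ for the first unit vector. The positive constants $c,C$ may change between occurrences, and depend only on $D$ unless stated otherwise.

A *problem* consists of a finite action set $U$, dynamics $f:X\times U\to X$, and a reward function $\rho:X\times U\to\mathbb R$ that satisfy the following assumption.

**Assumption 1 (Nonexpansive problem)** *For all $x,y\in X$ and $u\in U$:*
$$|f(x,u)-f(y,u)|\le|x-y|,\qquad|\rho(x,u)-\rho(y,u)|\le|x-y|$$

No relation between different actions is assumed. The discounted return of a policy $h:X\to U$ is denoted by $R^h$, and the optimal value functions by $Q^*$ and $V^*=\max_uQ^*(\cdot,u)$. The latter two are $H$-Lipschitz in the state.

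A *partition* consists of cores $x_1,\dots,x_N\in X$ and Borel functions $\phi_i:X\to[0,1]$ with $\sum_i\phi_i=1$. Fuzzy Q-iteration computes the unique solution of:
$$\theta_{i,u}=\rho(x_i,u)+\gamma\widehat V(f(x_i,u)),\qquad\widehat Q(y,u)=\sum_i\phi_i(y)\theta_{i,u},\qquad\widehat V(y)=\max_u\widehat Q(y,u)\tag{1}$$
Its output is a greedy policy $\widehat h(y)\in\arg\max_u\widehat Q(y,u)$. The update defined by (1) is a contraction for every partition, because the MFs are nonnegative and sum to one. The following two conditions are therefore optional, and are imposed only where stated.

**Requirement 1 (Interpolation)** *$\phi_i(x_i)=1$ for all $i$.*

**Requirement 2 (Locality with constant $\nu$)** *$\phi_i(y)=0$ whenever $|y-x_i|>\nu N^{-1/D}$.*

The first follows from Requirement 1 of [2]. The second is the support condition in Requirement 3 of [2], for cores whose resolution has order $N^{-1/D}$.

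**Example 1 (Triangular partitions)** Let the cores form a uniform grid with $K\ge2$ points per axis, so that $N=K^D$. Let $\tau_i$ be the products of one-dimensional triangular MFs. Half the diagonal of a cell equals $\delta=\sqrt D/(2K-2)$, which has order $N^{-1/D}$. Working coordinate by coordinate gives:
$$\sum_i\tau_i(y)x_i=y,\qquad\sum_i\tau_i(y)|x_i-y|^2\le\delta^2\tag{2}$$
Moreover, $\tau_i(y)=0$ if $|x_i-y|>2\delta$. Both requirements hold, with $\nu=2\sqrt D$. □

A partition is evaluated by:
$$E_Q=\sup\|\widehat Q-Q^*\|_\infty,\qquad E_h=\sup\|V^*-R^{\widehat h}\|_\infty$$
where the suprema run over all problems. All our bounds hold for any way of breaking ties in $\widehat h$.

Equation (1) is the Bellman equation of a stochastic process, which we call the *fuzzy chain*. In state $y$, an action $u$ is chosen first. A core $x_I$ is then drawn with probabilities $\phi_i(y)$, the reward $\rho(x_I,u)$ is received, and the state becomes $f(x_I,u)$. We call $\xi=x_I-y$ the *jump* at $y$, and define $m=\sup_y\mathrm E|\xi|$.

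**Lemma 1 (Mean jump)** *Every partition satisfies $Hm\le E_Q\le H^2m$ and $Hm\le E_h\le2HE_Q$.*

*Proof:* Fix $y$, and take one action with $f\equiv y$ and $\rho(z)=|z-y|$. Then $Q^*(y)=0$ and $\widehat Q(y)=H\,\mathrm E|\xi|$. Add a second action with the same dynamics and a constant reward $r<\mathrm E|\xi|$. At $y$, the greedy policy keeps the first action and earns $0$, whereas the second earns $Hr$. This proves both lower bounds.

Since $Q^*$ is $H$-Lipschitz, the Bellman mapping of the fuzzy chain moves it by at most $Hm$. Hence $E_Q\le H^2m$. The last inequality is the standard bound for greedy policies [16]. □

## 4 Blurred partitions and the aimed policy

Both constructions in this section start from Example 1. Let $\Pi$ be the Euclidean projection onto $X$. Let $Z$ be uniform in the unit ball, and put $p=\mathrm P(Z^1\le-1/2)>0$. Given a random radius $\omega$ independent of $Z$, the *blurred partition* has the grid as its cores, and the MFs:
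$$\phi_i(y)=\mathrm E\,\tau_i\big(\Pi(y+\omega Z)\big)\tag{3}$$
These MFs are Lipschitz and sum to one. For a width $w\ge40\delta/p$, we consider two radii:

- the *local blur* has $\omega=w$;
- the *heavy-tailed blur* has $\mathrm P(\omega\ge s)=(w/s)^{3/2}$ for $s\ge w$.

Neither partition satisfies Requirement 1. Equation (1) is used without change.

The second construction keeps the triangular MFs and changes how the action is selected. The *aimed policy* is:
$$h_{\mathrm a}(x)=u^*,\qquad(i^*,u^*)\in\arg\max_{i,u}\Big[\theta_{i,u}-H\sqrt{|x-x_i|^2+H\delta^2}\Big]\tag{4}$$

## 5 Analysis of fuzzy partitions

Section 5.1 identifies the optimal error of the Q-function. Section 5.2 bounds the greedy loss of every partition from below, and Section 5.3 shows that blurring attains this bound. Section 5.4 determines the cost of Requirement 1. Section 5.5 treats the aimed policy.

### 5.1 Error of the Q-function

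**Theorem 1 (Triangular partitions)** *The triangular partition satisfies $E_Q\le H^{3/2}\delta$ and $E_h\le2H^{5/2}\delta$.*

*Proof:* Start the true system and the fuzzy chain in the same state, and apply the same actions to both. Denote their states by $z_k$ and $y_k$. Conditionally on the past, (2) gives $\mathrm E|z_k-x_{I_k}|^2\le|z_k-y_k|^2+\delta^2$. Also, $|z_{k+1}-y_{k+1}|\le|z_k-x_{I_k}|$. Thus $\mathrm E|z_k-x_{I_k}|^2\le(k+1)\delta^2$. The expected returns differ by at most $\delta\sum_k\gamma^k\sqrt{k+1}$, which is at most $H^{3/2}\delta$ by Jensen's inequality.

Fix the first action, and take the remaining ones to be optimal for either of the two processes. This bounds $\widehat Q-Q^*$ on both sides. Lemma 1 then bounds $E_h$. □

Some fuzziness is necessary for this result. Suppose that all MFs take values in $\{0,1\}$. By comparing volumes, some $y\in[1/4,3/4]^D$ is at distance at least $N^{-1/D}/4$ from all cores. Let $\phi_i(y)=1$, and let $v$ be the direction of $y-x_i$. For $\rho(z)=|z-x_i|$ and $f(z)=y+\min\{\rho(z),1/4\}v$, we have $\widehat Q(y)=0$. The true reward at step $k$ is at least $\min\{(k+1)N^{-1/D},1\}/4$, so $E_Q\ge c\min\{H,H^2N^{-1/D}\}$.

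No choice of cores and MFs improves on the triangular partition.

**Theorem 2 (Optimal error)** *If $N^{1/D}\ge CH^{9/2}$, every partition satisfies $E_Q\ge cH^{3/2}N^{-1/D}$. Problems with a single action suffice.*

*Proof:* Put $n=\lceil H\rceil$ and $a=N^{-1/D}/128$. By Lemma 1, we may assume $m\le a\sqrt n$. We construct a random problem in which the jumps are almost independent.

Fix $p_0\in[1/4,3/8]^D$, to be chosen later, and define:
$$p_{k+1}=p_k+\frac{n-k}{8n^2}\,e\quad(0\le k\le n),\qquad R=\frac1{64\sqrt D\,n^2}$$
For $0\le k\le n$, independently draw $P_k$ uniformly from $p_k+[-R,R]^D$ and $\sigma_k$ uniformly from $\{-1,1\}$. Set $P_{n+1}=P_n$, and let:
$$f(z)=P_{k+1}+\sigma_k(z-P_k)\qquad\text{for }z\in B_k=B(P_k,R)$$
The balls $B_k$ are disjoint, and $B_k\subset B(p_k,1/(32n^2))$. For $z\in B_k$ and $z'\in B_l$ with $k\ne l$:
$$|f(z)-f(z')|\le|p_{k+1}-p_{l+1}|+\frac1{16n^2}\le|p_k-p_l|-\frac1{16n^2}\le|z-z'|$$
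By Kirszbraun's theorem [11], a nonexpansive map from a subset of $\mathbb R^D$ to $\mathbb R^D$ extends nonexpansively to the whole space. Extend $f$ and compose it with $\Pi$. Take $\rho(z)=\min_k|z-P_k|$. Then $V^*(P_0)=0$, and $\rho(z)=|z-P_k|$ on $B_k$.

Run the fuzzy chain from $y_0=P_0$, with jumps $\xi_k$. Let $A$ be the event $\sum_{k<n}|\xi_k|\le2an^{3/2}$. The hypothesis on $N$ ensures that $2an^{3/2}\le R/(2nD)$. So, on $A$, the core drawn at step $k<n$ lies in $B_k$, and $y_k=P_k+s_k$, where:
$$s_0=0,\qquad s_{k+1}=\sigma_k(s_k+\xi_k)\tag{5}$$
The reward at step $k$ is $|s_{k+1}|$. Since $\gamma^n\ge1/8$, the value $\widehat V(P_0)$ is at least one eighth of the expectation of $G=\mathbf 1_A\sum_{k=1}^n|s_k|$.

We compare with an *independent model*. In it, the $y_k$ are independent and uniform on the cubes $p_k+(1-\frac1{2nD})[-R,R]^D$. The indices $I_k$ are drawn from $\phi(y_k)$, the signs are independent of both, and $s_k$ is defined by (5).

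Fix the signs and the indices. The map $(P_k)_{k<n}\mapsto(y_k)_{k<n}$ given by $y_k=P_k+s_k$ is triangular, with unit Jacobian. Its image contains every sequence in the smaller cubes that satisfies $A$. In both models, the indices carry the weight $\prod_k\phi_{I_k}(y_k)$. Therefore the expectation of $G$, averaged over the random problem, is at least $(1-\frac1{2nD})^{nD}\ge1/2$ times its expectation in the independent model.

In that model, $\mathrm P(A)\ge1/2$ by Markov's inequality. If $p_0$ is also drawn uniformly, then $y_k$ lies within distance $a$ of a core with probability at most $8^DN(2a)^D\le1/8$. We can therefore fix $p_0$ so that, with probability at least $3/4$, at least half of the first $\lceil n/2\rceil$ jumps have length at least $a$. With probability at least $1/4$, this event and $A$ both occur.

Given the jumps, $s_k$ is a sum of $\xi_0,\dots,\xi_{k-1}$ with independent random signs. Such a sum satisfies $\mathrm E|s_k|^4\le3(\mathrm E|s_k|^2)^2$, so Hölder's inequality gives $\mathrm E|s_k|\ge(\frac13\sum_{j<k}|\xi_j|^2)^{1/2}$. Summing over $\lceil n/2\rceil\le k\le n$ yields $\mathrm EG\ge can^{3/2}$. Some realization of the problem thus has $\widehat V(P_0)\ge can^{3/2}$. □

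### 5.2 A lower bound for every greedy policy

The next lemma converts a steep variation of the approximate values into a loss that is incurred at every step.

**Lemma 2 (Waiting trap)** *For every partition and every $\ell\in(0,1/4]$, there is a point $y_0\in X$ with $1/2\le y_0^1\le3/4$ that has the following property. Consider a problem whose transitions all end in a set $S\subset X$, and for which:*
$$\widehat V(z)<\inf_S\widehat V\qquad\text{whenever }z^1\ge1/2\tag{6}$$
*Let $g:X\to S$ be nonexpansive, and put:*
$$W(z)=\gamma\sum_i\phi_i(z)\widehat V(g(x_i)),\qquad\Gamma=W(y_0+\ell e)-\sup_{S\cup\{y_0\}}W$$
*Then $E_h\ge cH\Gamma/(1+\ell N^{1/D})$.*

*Proof:* Let $d(z)$ be the distance from $z$ to the nearest core. Because $D\ge2$:
$$\int_X\frac{\mathrm dz}{d(z)}\le N^{1/D}+N\int_{|z|\le N^{-1/D}}\frac{\mathrm dz}{|z|}\le CN^{1/D}$$
By averaging, we can choose $y_0$ so that the integral of $1/d$ along the segment from $y_0$ to $y_0+\ell e$ is at most $C\ell N^{1/D}$. Traverse this segment by steps $y_{j+1}=y_j+d(y_j)e$, shortening the last one. Each full step contributes at least $1/2$ to the integral. So there are $J\le1+C\ell N^{1/D}$ steps.

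Assume $\Gamma>0$, and take $0<G<\Gamma/J$. The sequence $\max\{W(y_j),\sup_SW\}$ has total increment $\Gamma$. Hence two consecutive points $y,y'$ satisfy:
$$|y'-y|\le d(y),\qquad W(y')>G+\sup_{S\cup\{y\}}W\tag{7}$$
By (6), neither lies in $S$. Subtract a constant from the rewards so that $\inf_S\widehat V=0$. This preserves (6) and (7). For $\epsilon>0$, add three actions with constant rewards:

| Action | Next state from $z$ | Reward |
|---|---|---|
| commit | $g(z)$ | $G-W(y')$ |
| wait | $y+\min\{1,\lvert z-y\rvert/\lvert y'-y\rvert\}(y'-y)$ | $-\gamma G$ |
| idle | $y$ | $-\epsilon$ |

Assumption 1 still holds. Waiting leaves $y$ fixed, but sends every core to $y'$. All successors of cores lie in $S\cup\{y,y'\}$, so it suffices to solve (1) on this set.

We claim that the new approximate value equals the old one on $S$, equals $0$ at $y$, and equals $G$ at $y'$. With these values, the Q-values of the old actions are unchanged. Their maximum is nonnegative on $S$, and negative at $y$ and $y'$. Waiting has Q-value $0$ everywhere, and idling has Q-value $-\epsilon$. Committing has Q-value $G-W(y')+W(z)$, which equals $G$ at $y'$ and is negative on $S\cup\{y\}$. This verifies the claim.

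The unique greedy action at $y$ is therefore to wait. Its true return is $-\gamma GH$, whereas idling earns $-\epsilon H$. Let $\epsilon\to0$ and $G\to\Gamma/J$. □

**Theorem 3 (Unavoidable greedy loss)** *Every partition satisfies $E_h\ge c\min\{1,H^2N^{-1/D}\}$.*

*Proof:* We may assume $E_h\le1/32$. Lemma 1 then gives $m\le1/(32H)$ and $E_Q\le H/32$.

Let $S$ be the segment from $0$ to $b=e/4$. Take two actions, with dynamics $z\mapsto\min\{z^1,1/4\}e$ and $z\mapsto b$, and with the same reward $-z^1$. Then $V^*(te)=-Ht$ on $S$, and $-H\le\widehat V\le0$.

The second action shows that $\widehat V\ge-1/4-m+\gamma\widehat V(b)$ on $S$. From a state with $z^1\ge1/2$, either action leads the fuzzy chain to $b$, except with probability at most $4m$. Thus:
$$\widehat V(z)\le-1/2+m+\gamma\widehat V(b)+4mH$$
Since $2m+4mH<1/4$, condition (6) holds.

Apply Lemma 2 with $\ell=1/4$. Let $g(z)=t(z)e$, where $t(z)$ is $y_0^1+1/4-z^1$ clipped to $[0,1/4]$. Then $t=1/4$ on $S\cup\{y_0\}$, and $t(y_0+\ell e)=0$. Furthermore:
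$$|W(z)/\gamma+Ht(z)|\le E_Q+Hm\le H/16$$
So $\Gamma\ge\gamma H/8$, and the result follows. □

### 5.3 Optimality of blurred partitions

To match Theorem 3, we show that blurring keeps neighboring fuzzy chains close on average.

**Lemma 3 (Coupling)** *Let $y,y'\in X$ with $r=|y-y'|>0$. The cores drawn at $y$ and $y'$ from (3) can be coupled, using a common radius $\omega$, so that their distance $d$ and an auxiliary variable $r'\ge0$ satisfy:*

1. *$\mathrm Er'=r$ and $|r'-r|\le2\omega$;*
2. *given $\omega$, with probability at least $p$ we have $r'\le\max\{r-\omega,0\}$;*
3. *$d=0$ if $r'=0$, and always $d\le r'+4\delta$ and $\mathrm E[d\mid r']\le r'+\min\{2\delta,\delta^2/r'\}$.*

*Proof:* Let $z=y+\omega Z$ and $v=(y-y')/r$. If $z\in B(y',\omega)$, put $z'=z$. Otherwise, let $z'$ be the mirror image of $z$ in the hyperplane bisecting $y$ and $y'$. Then $z'$ is uniform in $B(y',\omega)$, and $z-z'=r'v$. Here $r'=0$ in the first case, which requires $r\le2\omega$, and $r'=r+2\omega\langle Z,v\rangle>0$ in the second. Since $\mathrm E(z-z')=y-y'$, property 1 follows. Property 2 holds on the event $\langle Z,v\rangle\le-1/2$.

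Draw the cores from $\tau(\Pi z)$ and $\tau(\Pi z')$, identically if $z=z'$ and independently otherwise. Each draw moves a point by at most $2\delta$. By (2), $\mathrm E[d^2\mid z,z']\le r'^2+2\delta^2$. This gives property 3. □

**Theorem 4 (Optimal greedy loss)** *Let $w\ge40\delta/p$.*

*(a) The heavy-tailed blur satisfies $E_h\le CH^2w$. In particular, $w=40\delta/p$ gives $E_h\le CH^2N^{-1/D}$.*

*(b) The local blur satisfies $E_h\le CH^{2+\beta}w$, where $\beta=48\delta^2/(pw^2)$.*

*Proof:* Rescale lengths and rewards so that $w=1$ and $\delta\le p/40$. Run two fuzzy chains from $y$ and $y'$, both using the action that is greedy for the first. Couple their draws by Lemma 3, or identically when the states agree. If $d_k$ is the distance between the cores drawn at step $k$, then:
$$\widehat V(y)-\widehat V(y')\le\sum_k\gamma^k\,\mathrm Ed_k\tag{8}$$
The next states are at distance at most $d_k$. So, if $\psi$ is nondecreasing and $\mathrm E\psi(d)\le\psi(r)$ in Lemma 3, then $\mathrm E\psi(d_k)\le\psi(|y-y'|)$ for all $k$. We construct such a function for each blur.

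(a) Property 2 gives $\mathrm P(d=0)\ge p(1+r)^{-3/2}$. For $r\ge4$, we have $r'\ge r/2$ unless $\omega>r/4$, and so $\mathrm Ed-r\le2\delta^2/r+2\delta(4/r)^{3/2}$. For $r\le4$, we have $\mathrm Ed-r\le2\delta$. In both cases:
$$\mathrm Ed-r\le\frac{13\delta}{1+r}$$
Set $\psi(0)=0$, and $\psi(r)=r+\sqrt{1+r}$ for $r>0$. The tangent at $r>0$ lies above $\psi$ and has slope between $1$ and $3/2$. At zero, it exceeds $\psi(0)$ by at least $\frac12\sqrt{1+r}$. Hence:
$$\mathrm E\psi(d)-\psi(r)\le\frac{39\delta}{2(1+r)}-\frac{p}{2(1+r)}\le0$$
Since $r\le\psi(r)\le1+2r$, inequality (8) gives:
$$|\widehat V(y)-\widehat V(y')|\le H(1+2|y-y'|)\tag{9}$$

(b) Now $d\le r+5/2$ always, and $d\le\max\{r-1/2,0\}$ with probability at least $p$. Therefore $\chi(r)=1-(p/2)^{\lceil2r\rceil}$ satisfies, for $r>0$:
$$\mathrm E\chi(d)\le\chi(r)-(p/2)^{\lceil2r\rceil}$$
For $r\ge3$ we have $r'\ge r/3$, and so $\mathrm Ed\le r+3\delta^2/r$. Since $\beta\le1/2$, every $s\ge-1$ satisfies $(1+s)^{1-\beta}\le1+(1-\beta)s-\frac\beta4s^2\mathbf 1_{s<0}$. Taking $s=d/r-1$ gives:
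$$\mathrm E(d/r)^{1-\beta}\le1+\frac{3\delta^2}{r^2}-\frac{\beta p}{16r^2}=1$$
For $0<r<3$ we have $d^{1-\beta}\le6$. So $\psi(r)=r^{1-\beta}+6(2/p)^6\chi(r)$ has the required property.

If $|y-y'|\le2$, then $d_k\le5(k+1)$, and thus $\mathrm Ed_k\le(5(k+1))^\beta\psi(2)$. By (8) and Jensen's inequality:
$$|\widehat V(y)-\widehat V(y')|\le CH^{1+\beta}\qquad\text{whenever }|y-y'|\le2\tag{10}$$

To finish both parts, we bound the Bellman residual. With $\xi$ the jump at $x$:
$$|\widehat Q(x,u)-\rho(x,u)-\gamma\widehat V(f(x,u))|\le\mathrm E\Big[|\xi|+\big|\widehat V(f(x+\xi,u))-\widehat V(f(x,u))\big|\Big]$$
In case (a), $\mathrm E|\xi|\le4$, and (9) bounds this by $\eta=CH$. In case (b), $|\xi|\le2$, and (10) bounds it by $\eta=CH^{1+\beta}$. The optimal Bellman mapping and the Bellman mapping of $\widehat h$ agree at $\widehat Q$, and both are $\gamma$-contractions. So $\widehat Q$ is within $H\eta$ of both fixed points, and $E_h\le2H\eta$. □

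By part (b), for every $\beta>0$, a loss of order $H^{2+\beta}N^{-1/D}$ is compatible with Requirement 2, with $\nu$ independent of $H$ and $N$. We show next that adding Requirement 1 raises the exponent to $5/2$.

### 5.4 The cost of interpolation

In this section, Requirement 2 holds and constants may also depend on $\nu$. Except in the statement of Theorem 5, lengths and rewards are measured in units of $N^{-1/D}$. Thus $X=[0,\Lambda]^D$ with $\Lambda=N^{1/D}$, and all jumps have length at most $\nu$. Put:
$$X_0=[\Lambda/8,3\Lambda/16]^D,\qquad a=1/64,\qquad\epsilon=a^2/40$$

We call $y$ a *launch point for $t$* if it is at distance at least $a$ from all cores, and $y=P+rv$ for some core $P$, unit vector $v$, and $r>0$ such that the jump at $y$ satisfies:
$$t^2-\epsilon\le r^2\le t^2,\qquad\mathrm E\langle\xi,v\rangle\ge0,\qquad\mathrm E\langle\xi,v\rangle^2\le\tfrac25\,\mathrm E|\xi|^2\tag{11}$$
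The core $P$ is its *anchor*. Seen from the anchor, the jump has no inward bias and is mostly sideways.

**Lemma 4 (Launch points)** *Let $D\ge3$. There is a constant $t_0$ such that, for $t_0\le t\le\Lambda/32$, the launch points for $t$ fill at least half the volume of $X_0$.*

*Proof:* Fix $y$. Since $D\ge3$, some unit vector $v_0$ has $\mathrm E\langle\xi,v_0\rangle^2\le\frac13\mathrm E|\xi|^2$. Choose its sign so that $\mathrm E\langle\xi,v_0\rangle\ge0$. The last inequality in (11) holds within angle $1/20$ of $v_0$, and the middle one holds on a hemisphere containing $v_0$. So both hold on a spherical cap of angular radius $1/40$. Fix a finite family of caps of radius $1/80$ such that every cap of radius $1/40$ contains one of them.

The points within distance $a$ of a core have volume at most $N(2a)^D\le\operatorname{vol}(X_0)/8$. For a cap $\Omega$ in the family, call $y\in X_0$ *bad* if no core $P$ has $t^2-\epsilon\le|y-P|^2\le t^2$ with the direction of $y-P$ in $\Omega$. It suffices to show that the bad points have volume at most $CN/t$.

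Tile $X$ by congruent cubes with side $s\in[3\nu,6\nu]$. By Requirement 2, each contains a core in its interior. Let $\mu$ place mass $s^D$ on one core in each cube, and let $\lambda$ be Lebesgue measure on $X$. For $G_A(x)=A^D\exp(-\pi A^2|x|^2)$, comparing the two measures cube by cube gives:
$$\|G_A*(\mu-\lambda)\|_1\le CN\min\{1,A\},\qquad\|G_A*(\mu-\lambda)\|_\infty\le C\max\{A,A^D\}$$
Here the gradient of $G_A$ is used when $A\le1$, and the measures are bounded separately when $A\ge1$. With $\mathcal F$ the Fourier transform, Plancherel's identity yields:
$$\int_{|\zeta|\le A}|\mathcal F(\mu-\lambda)|^2\,\mathrm d\zeta\le CN\max\{A^2,A^D\}\tag{12}$$

Take a probability measure on the unit sphere with a smooth density supported in the interior of $\Omega$. Its Fourier transform is $\mathrm O((1+|\zeta|)^{-(D-1)/2})$ [17, Ch. VIII]. Put $\eta=\epsilon/(4t)$. Dilate this measure to radius $t-\eta$, and convolve it with a fixed smooth probability density rescaled to have support in $B(0,\eta)$. The resulting density $k$ satisfies:
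$$|\mathcal Fk(\zeta)|^2\le C(1+t|\zeta|)^{1-D}(1+\eta|\zeta|)^{-2}$$
For large $t$, every vector in its support has direction in $\Omega$ and squared length in $[t^2-\epsilon,t^2]$.

At a bad point, $k*\mu=0$ and $k*\lambda=1$. By (12), the volume of the bad points is therefore at most:
$$\|k*(\mu-\lambda)\|_2^2\le CN\sum_{A\in2^{\mathbb Z}}\frac{\max\{A^2,A^D\}}{(1+tA)^{D-1}(1+\eta A)^2}\le CN\Big(\frac1t+\frac{t^{1-D}}{\eta}\Big)\le\frac{CN}t$$
The last step uses $D\ge3$. □

**Theorem 5 (Cost of interpolation)** *Let $D\ge3$ and $N\ge CH^{1+D/2}$. Every partition that satisfies Requirements 1 and 2 has $E_h\ge cH^{5/2}N^{-1/D}$. The constants depend only on $D$ and $\nu$.*

*Proof:* We construct a problem in which $\widehat V$ changes by $cH^{3/2}$ over a bounded distance, and then apply Lemma 2.

Take the constant $t_0$ sufficiently large. Put $T=16t_0+2\nu+\sqrt H$ and $R=T+\nu$. Consider the $\mathrm O(H)$ levels $t_j=(t_0^2+j\epsilon)^{1/2}\le T$. For each, choose a launch point $P_j+r_jv_j\in X_0$ for $t_j$, with anchor $P_j$. By Lemma 4, these points can be chosen successively at mutual distances at least $6R$, because the excluded volume is $\mathrm O(H^{1+D/2})$. The anchors are then at least $4R$ apart. The hypothesis on $N$ also ensures $R\le\Lambda/32$.

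Let $b(z)=\min_j|z-P_j|$ and $S=\{z:b(z)\le R\}$. Then $S\subset X\cap\{z^1\le\Lambda/4\}$. All actions have the reward $\rho(z)=\min\{b(z),2R-b(z)\}$. Writing $s_+=\max\{s,0\}$, define two actions for each $j$:
$$\text{launch}_j:\ z\mapsto P_j+\min\{\rho(z)_+,r_j\}\,v_j$$
$$\text{hold}_j:\ z\mapsto P_j+\min\Big\{1,\frac{(2R-|z-P_j|)_+}{|z-P_j|}\Big\}(z-P_j)$$
Both map into $S$ and are nonexpansive. For the second, note that it preserves directions from $P_j$, does not increase the radius, and changes the radius by a 1-Lipschitz function. It is the identity on $B(P_j,R)$.

Every action maps anchors to anchors. By Requirement 1, there is no jump at an anchor, so $\widehat V(P_j)=0$. From $S$, the fuzzy chain receives only nonnegative rewards, so $\inf_S\widehat V=0$. If $z^1\ge\Lambda/2$, every core that can be drawn at $z$ has a negative reward and is mapped to an anchor. Thus $\widehat V(z)<0$, and (6) holds.

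Choose a core $x_*$ with $16t_0\le|x_*-P_0|\le16t_0+2\nu$. We claim that:
$$\widehat V(x_*)\ge cH^{3/2}\tag{13}$$
Consider the following two-step cycle. At a core $x$ with $t_0\le b(x)<T$, take the largest $j$ with $t_j\le b(x)$, and apply $\text{launch}_j$. By Requirement 1, the chain arrives exactly at $P_j+r_jv_j$. Then apply $\text{hold}_j$, which leaves the chain at the drawn core $x'=P_j+r_jv_j+\xi$.

Write $q=b(x)^2$, $q'=b(x')^2$, and $\sigma^2=\mathrm E|\xi|^2\ge a^2$. We have $0\le q-r_j^2\le2\epsilon$ and $q'=r_j^2+2r_j\langle\xi,v_j\rangle+|\xi|^2$. So (11) gives:
$$\mathrm E(q'-q)\ge0.95\,\sigma^2,\qquad\mathrm E(q'-q)^2\le1.6\,q\sigma^2+C\sqrt q,\qquad|q'-q|\le C\sqrt q\tag{14}$$
By Taylor's formula, for $t_0$ large enough:
$$\mathrm E(q'/q)^{-1/8}\le1-\frac{(0.95-0.9)\sigma^2}{8q}+Cq^{-3/2}\le1$$

Repeat the cycle from $x_*$ until $b<t_0$ or $b\ge T$. Up to that time, $q^{-1/8}$ is a supermartingale. The probability of ending with $b<t_0$ is therefore at most $(16^2)^{-1/8}=1/2$. By the first inequality in (14), the expected number of cycles is at most $R^2/(0.95a^2)\le CH$.

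So, with probability at least $1/4$, the chain reaches a core with $T\le b\le R$ within $CH$ steps. It can be held there forever, earning at least $\sqrt H$ per step. All other rewards are nonnegative, and $\gamma^{CH}\ge c$. This proves (13).

Apply Lemma 2, in the present units, with $\ell=|x_*-P_0|+2\nu$. Let $g(z)$ be the point on the segment from $P_0$ to $x_*$ whose distance from $P_0$ is $z^1-y_0^1-\nu$, clipped to $[0,|x_*-P_0|]$. By locality, $W=0$ on $S\cup\{y_0\}$, while $W(y_0+\ell e)=\gamma\widehat V(x_*)$. Since $\ell$ is bounded, (13) gives $E_h\ge cH^{5/2}$. Restoring the units completes the proof. □

This bound matches Theorem 1. It needs no continuity or symmetry of the MFs, and the partition may depend on $H$.

### 5.5 The aimed policy and computational complexity

The triangular solution contains enough information for a much better controller than the greedy one.

**Theorem 6 (Aimed policy)** *For the triangular partition and every problem, $\|V^*-R^{h_{\mathrm a}}\|_\infty\le3H^{3/2}\delta$.*

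*Proof:* Let $n(x,y)=(|x-y|^2+H\delta^2)^{1/2}$, and let $J(x)$ be the maximum in (4). By (2) and Jensen's inequality, $\sum_i\tau_i(y)n(x,x_i)\le n(x,y)+\delta/(2\sqrt H)$. Hence, for all $x,y$:
$$\widehat V(y)\le J(x)+Hn(x,y)+\tfrac12\sqrt H\delta\tag{15}$$
Let $(i,u)$ attain $J(x)$, and apply (15) to the pair $f(x,u)$, $f(x_i,u)$. By Assumption 1:
$$J(x)\le\rho(x,u)+\gamma J(f(x,u))+(1+\gamma H-H)\,n(x,x_i)+\tfrac12\sqrt H\delta$$
The coefficient of $n(x,x_i)$ is zero. Iterating gives $R^{h_{\mathrm a}}\ge J-\frac12H^{3/2}\delta$. Finally, (15) with $y=x$ and Theorem 1 give $J\ge V^*-2H^{3/2}\delta-\frac12\sqrt H\delta$. □

By Theorem 3, for large $H$ and $N^{1/D}\ge H^2$, no greedy policy achieves this guarantee with any partition.

Let $M=|U|$. Evaluating (4) by enumeration takes $\mathrm O(NM)$ operations per control action and needs no model. Blurring changes only the coefficients $\phi_{i'}(f(x_i,u))$ in (1). Once these are available, an iteration takes $\mathrm O(N^2M^2)$ operations when implemented directly, or $\mathrm O(NM^2(w/\delta)^D)$ for the local blur. Our analysis assumes that the integrals (3) are evaluated exactly.

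## 6 Example: triangular partitions in the plane

Lemma 4 does not cover $D=2$. For triangular MFs, however, launch points can be found directly.

**Proposition 1 (Planar triangular partitions)** *Let $D=2$ and $N\ge CH^2$. For the triangular partition, $E_h$ has order $H^{5/2}N^{-1/2}$.*

*Proof:* The upper bound is Theorem 1. For the lower bound, measure lengths in grid steps. These differ from the units of Section 5.4 by a factor between $1$ and $2$. The jumps have mean zero everywhere. At $y=(0,1/2)$ and for $v=(1,0)$:
$$\mathrm E\langle\xi,v\rangle^2=0,\qquad\mathrm E|\xi|^2=1/4$$
By continuity, there is an $\alpha_0>0$ such that the last inequality in (11), and the required distance from the cores, persist whenever $y$ is within $\alpha_0$ of $(0,1/2)$ modulo $\mathbb Z^2$ and $v=(\cos\alpha,\sin\alpha)$ with $0\le\alpha\le\alpha_0$.

Draw $\alpha$ uniformly from $[0,\alpha_0]$. For every nonzero $k\in\mathbb Z^2$, the variable $\langle k,v\rangle$ has a density. By the Riemann–Lebesgue lemma, the nonzero Fourier coefficients of the law of $tv$ modulo $\mathbb Z^2$ tend to zero as $t\to\infty$. This law therefore converges to the uniform one.

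So, for every sufficiently large $t$, there is a $v$ such that $P+tv$ is a launch point for $t$ whenever $P$ is a core and $P+tv\in X_0$. These points form a translated grid, from which the separated launch points in the proof of Theorem 5 can be selected. The rest of that proof only uses $D\ge2$. □

On a line, the effect disappears. Linear interpolation then preserves Lipschitz constants, so $\widehat V$ is $H$-Lipschitz, and the residual argument of Theorem 4 gives $E_h\le CH^2\delta$.

## 7 Conclusions and future work

We have determined the optimal worst-case performance of fuzzy Q-iteration on nonexpansive problems, up to constants depending on the dimension. Triangular MFs are optimal for the Q-function. For the greedy policy they are suboptimal by a factor $\sqrt H$, and in dimension at least three no local interpolating partition does better. A heavy-tailed blur attains the optimal greedy loss, and the aimed policy improves on that loss by a further factor $\sqrt H$.

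Several questions remain open. We do not know whether one partition can attain both optimal orders. The lower bounds require $N$ to exceed a power of $H$, and Theorem 5 uses $\mathrm O(H)$ actions, so it would be useful to weaken these conditions and to treat arbitrary interpolating partitions in the plane. Finally, all the results concern the worst case, and the benefit of blurring or aiming on particular control problems remains to be evaluated.
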